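# How Tolerant Is Naive Bayes to Label Noise?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The robustness of Naive Bayes to label noise has been attributed to the noise tolerance of the Bayes classifier. However, label noise destroys conditional independence, so the two classifiers can differ under noise even when they coincide without it. In this paper we determine how much accuracy Naive Bayes can lose in this way. Suppose the features are independent given the true class, the class priors are fixed, and a fraction $\epsilon$ of the labels is flipped in an arbitrary manner. We prove that the worst-case loss, over all dimensions and all feature distributions, is $(e+o(1))\,\epsilon\log(1/\epsilon)$. For uniform noise, the constant $e$ is replaced by the larger class prior. We also find the sharp constant when the pointwise noise rate is bounded by a power of $\epsilon$. The upper bound extends to finite samples in which an adversary chooses the flips after seeing the data. For balanced classes, we determine the worst-case loss within a factor $2e$ at every uniform noise rate below one half.

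## 1. Introduction

The labels in a training set are often unreliable, and learning algorithms differ widely in how much this harms them [1]. In the empirical comparison of Nettleton et al. [2], Naive Bayes was the most robust of the methods tested.

Ghosh, Manwani and Sastry [3] proved that risk minimization under a symmetric loss, such as the 0–1 loss, tolerates uniform label noise. In their Remark 2 they offer this as a partial explanation of the finding in [2], since Naive Bayes approximates the Bayes classifier. They also propose measuring the *degree of noise tolerance* of a method by the accuracy that it loses on noise-free data.

Taken together, these suggestions raise a question. What is the degree of noise tolerance of Naive Bayes when its independence assumption is exactly true?

The results on risk minimization do not answer this. Given a noisy label, the features follow a mixture distribution, and Naive Bayes replaces this mixture by the product of its marginals. Each of the $d$ factors is then wrong. The usual bound for plug-in rules [4] gives a loss of $O(d\epsilon)$ at noise rate $\epsilon$, which says nothing once $d$ exceeds $1/\epsilon$.

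We show that these errors accumulate only up to a factor $\log(1/\epsilon)$, however large $d$ is. For fixed priors $\pi_+,\pi_-$ and $\epsilon\to0$, the worst-case losses are as follows.

| Noise of average rate $\epsilon$ | Worst-case loss of accuracy |
|---|---|
| Uniform | $(\max(\pi_+,\pi_-)+o(1))\,\epsilon\log(1/\epsilon)$ |
| Pointwise rate at most $\epsilon^{1-\rho}$, $0<\rho\le1$ | $(\kappa(\rho)+o(1))\,\epsilon\log(1/\epsilon)$ |
| Arbitrary | $(e+o(1))\,\epsilon\log(1/\epsilon)$ |

Here $\kappa(\rho)\ge1$ solves $\kappa\log\kappa-\kappa+1=\rho$, so that $\kappa(0)=1$ and $\kappa(1)=e$. All logarithms are natural. We need no separability, margin or tail condition, and the algorithm is not modified.

Section 2 reviews earlier work, and Section 3 states the problem. Section 4 contains the theorems and their proofs. Section 5 gives examples that show the role of each assumption, and Section 6 concludes.

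## 2. Prior Work

### 2.1. Risk Minimization

Manwani and Sastry [5] established the noise tolerance of the 0–1 loss, and [3] extended it to symmetric losses. In contrast, convex potentials can be driven to chance accuracy by uniform noise [6]. These results concern minimizers of a classification risk, which Naive Bayes does not compute.

### 2.2. Generative Classifiers

Lachenbruch [7] showed that linear discriminant analysis tolerates uniform noise for equally likely Gaussian classes. Cannings, Fan and Samworth [8] computed its limiting risk and showed that it is typically inconsistent for unequal priors.

Berend and Kontorovich [9] analyzed Naive Bayes with noise-free labels. Closest to our question is the work of Zeng et al. [10]. They observe that, for balanced classes, uniform noise preserves the prediction made from any single binary feature. They then develop an EM correction for class-conditional noise. That observation does not control the combination of many features, which is our subject.

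### 2.3. Bounds Independent of the Dimension

Kalai et al. [11] showed that averaging learns origin-centered halfspaces to error $O(\epsilon\sqrt{\log(1/\epsilon)})$ under adversarial label noise, when the features are uniform on a sphere. Robust estimators for product distributions [12] also handle corrupted features, but they require algorithms different from Naive Bayes.

We borrow three ideas. The first is that a small set of examples can distort the marginals of a product measure only by a limited total relative entropy, as in the proof of Chang's inequality in [13]. The second is Huber's comparison of a test's errors with those under a less favorable pair of distributions [14]. The third is the stability of Chernoff bounds under Hellinger perturbations, familiar from the robust tests of Le Cam and Birgé [15].

To our knowledge, no bound on the accuracy lost by Naive Bayes was known that is independent of both the dimension and the feature distributions, even for uniform noise. We prove such bounds for arbitrary label noise, with matching lower bounds and sharp leading constants.

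## 3. Problem Statement

### 3.1. Naive Bayes

Let $y\in\{1,-1\}$ have priors $\pi_+,\pi_-$, and let $\mathbf x=(x_1,\dots,x_d)$. The feature $x_j$ has density $p_j$ given $y=1$ and density $q_j$ given $y=-1$, with respect to an arbitrary dominating measure. We use the same symbol for a density and its measure.

The features are independent given $y$, so the class-conditional laws are $P=\bigotimes p_j$ and $Q=\bigotimes q_j$. The error of a classifier $h$ is
$$R(h)=\pi_+P(h=-1)+\pi_-Q(h=1).$$
Without noise, Naive Bayes is a Bayes classifier $h^*$, with error $R^*$.

### 3.2. Degree of Noise Tolerance

The observed label $\hat y$ equals $-y$ with probability $\eta(\mathbf x,y)\in[0,1]$, and equals $y$ otherwise. The noise is *uniform* if $\eta$ is constant, and *class-conditional* if $\eta$ depends only on $y$. Put
$$\alpha=\Pr(y=1,\hat y=-1),\qquad \beta=\Pr(y=-1,\hat y=1).$$

Let $\tilde\pi_\pm$ be the priors of $\hat y$. Let $\tilde p_j,\tilde q_j$ be the densities of $x_j$ given $\hat y=1$ and $\hat y=-1$, and put $\tilde P=\bigotimes\tilde p_j$, $\tilde Q=\bigotimes\tilde q_j$. Naive Bayes trained on the noisy distribution is
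$$\hat h=\operatorname{sign}(\tilde\pi_+\tilde P-\tilde\pi_-\tilde Q),$$
with ties broken arbitrarily. The marginals are not restricted to a parametric family. Note that $\hat h$ minimizes
$$\tilde R(h)=\tilde\pi_+\tilde P(h=-1)+\tilde\pi_-\tilde Q(h=1).$$

**Definition 1** (following [3]). The degree of noise tolerance is $\Delta=R(\hat h)-R^*$. Exact tolerance means $\Delta=0$.

These definitions involve only the laws of the triples $(x_j,y,\hat y)$. They therefore make sense for any joint law of $(\mathbf x,y,\hat y)$, provided $R$ is computed from the products $P,Q$ of the marginals. Theorem 1 holds in this generality, which will let us apply it to empirical distributions.

## 4. Sharp Bounds on the Degree of Noise Tolerance

We begin with a general upper bound. Write $\lambda=\log(1/\epsilon)$ and
$$J=\sum_{j=1}^d I(x_j;\hat y\mid y),$$
where $I$ denotes mutual information.

**Theorem 1.** *Fix $\pi_0>0$ and $\rho\ge0$. Consider any sequence of problems, of arbitrary dimensions, along which $\epsilon\to0$ and*
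$$\pi_\pm\ge\pi_0,\qquad \alpha+\beta\le\epsilon,\qquad J\le(\rho+o(1))\epsilon\lambda .$$
*Then $\Delta\le(\kappa(\rho)+o(1))\,\epsilon\lambda$.*

Since the sequence is arbitrary, the bound is uniform in $d$ and in the densities.

For $d$-tuples of densities $m,n$, define the metric $H$ by $H(m,n)^2=\sum_j\int(\sqrt{m_j}-\sqrt{n_j})^2$. We use the following standard facts [16, 17]:
$$\mathrm{TV}\Big(\bigotimes m_j,\bigotimes n_j\Big)^2\le H(m,n)^2\le\sum_j\mathrm{KL}(m_j\|n_j)\le\sum_j\chi^2(m_j\|n_j),\tag{1}$$
$$H((1-t)m+tn,\,m)^2\le t\,H(n,m)^2\qquad(0\le t\le1),\tag{2}$$
$$u\,m_j(S)\le \mathrm{KL}(m_j\|n_j)+(e^u-1)\,n_j(S)\qquad(u>0).\tag{3}$$
Inequality (2) is convexity. Inequality (3) is the variational bound for relative entropy, applied to the function $u\mathbf 1_S$.

We also need a coupling. It describes contamination of all the marginals as a small perturbation together with occasional replacements of single coordinates.

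**Lemma 2.** *Let $0\le t\le1$, $T\ge1$ and $k_j=\int(n_j-Tm_j)_+$. There are random vectors $\xi,\tilde\xi$, generated independently across coordinates, with the following properties.*

1. *Coordinate $j$ is "marked" with probability $tk_j$. If it is marked, then $\xi_j$ has density $m_j$ and $\tilde\xi_j$ has density $(n_j-Tm_j)_+/k_j$. Otherwise $\xi_j=\tilde\xi_j$.*
2. *The law of $\tilde\xi$ is $\bigotimes((1-t)m_j+tn_j)$.*
3. *The law of $\xi$ is absolutely continuous with respect to $\bigotimes m_j$, and is within total variation $2t\sqrt T\,H(n,m)$ of it.*

**Proof.** Give the unmarked common value the sub-probability density $(1-t)m_j+t\min(n_j,Tm_j)$, whose mass is $1-tk_j$. This yields the first two properties.

Let $r_j=\min(n_j/m_j,T)$, whose mean under $m_j$ is $1-k_j$. The density of $\xi_j$ is $m_j\big(1+t(r_j-E_{m_j}r_j)\big)$. Its $\chi^2$ divergence from $m_j$ is
$$t^2\operatorname{Var}_{m_j}(r_j)\le t^2E_{m_j}(r_j-1)^2\le4Tt^2\int(\sqrt{n_j}-\sqrt{m_j})^2 .$$
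Now apply (1). ∎

**Proof of Theorem 1.** Fix $\delta\in(0,1/10]$ and put $T=\sqrt\lambda$. Implied constants may depend on $\pi_0,\rho,\delta$, and $\epsilon$ is taken sufficiently small. Every estimate below has a counterpart with the classes exchanged.

Let $p'_j,a_j,q'_j,b_j$ be the densities of $x_j$ given $(y,\hat y)=(1,1),(1,-1),(-1,-1),(-1,1)$, respectively. Put $a=p$ if $\alpha=0$, and $b=q$ if $\beta=0$. Then
$$p_j=(1-w)p'_j+wa_j,\qquad \tilde p_j=(1-\sigma)p'_j+\sigma b_j,\qquad \tilde q_j=(1-\tau)q'_j+\tau a_j,$$
where $w=\alpha/\pi_+$, $\sigma=\beta/\tilde\pi_+$ and $\tau=\alpha/\tilde\pi_-$. All three weights are $O(\epsilon)$.

The quantity $J$ is a sum of four nonnegative terms, one for each value of $(y,\hat y)$. Two of them are
$$J_+=\alpha\sum_j\mathrm{KL}(a_j\|p_j),\qquad J_-=\beta\sum_j\mathrm{KL}(b_j\|q_j).$$
Applying (1) to all four terms gives
$$\alpha H(a,p)^2+\beta H(b,q)^2+H(p',p)^2+H(q',q)^2=O(\epsilon\lambda).\tag{4}$$

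Let $U_j=\{a_j>\sqrt Tp_j\}$. Inequality (3) with $e^u=\sqrt T$ gives $(\log\sqrt T-1)\,a_j(U_j)\le\mathrm{KL}(a_j\|p_j)$. Hence
$$\alpha\sum_ja_j(U_j)=o(\epsilon\lambda).\tag{5}$$

**Step 1: Removing the flipped examples has little effect.** Let $P'=\bigotimes p'_j$ and $Q'=\bigotimes q'_j$. Apply Lemma 2 with $(m,n,t)=(p',a,w)$. Where $a_j>Tp'_j$ we have $p_j\le(1/T+w)a_j$, so this set lies in $U_j$. By (4) and (5),
$$\mathrm{TV}(P,P')\le2w\sqrt T\,H(a,p')+w\sum_ja_j(U_j)=O(\epsilon\lambda^{3/4})+o(\epsilon\lambda).$$
Thus $\mathrm{TV}(P,P')$ and $\mathrm{TV}(Q,Q')$ are both $o(\epsilon\lambda)$.

**Step 2: Well-separated classes.** Let $D=H(p,q)$ and $\tilde D=H(\tilde p,\tilde q)$. The triangle inequality and (4) give
$$\tau H(a,q')^2+\sigma H(b,p')^2=O(\epsilon(D^2+\lambda)).\tag{6}$$
By (2), the same bound holds for $H(\tilde q,q')^2$ and $H(\tilde p,p')^2$. Consequently $D\le\tilde D+O(\sqrt\epsilon\,(D+\sqrt\lambda))$, and so $D^2+\lambda=O(\tilde D^2+\lambda)$.

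For $0<s<1$, put $G_s(A,B)=(1-s)A+sB-A^{1-s}B^s$ and
$$C_s=\sum_j\int G_s(\tilde p_j,\tilde q_j)=\sum_j\Big(1-\int\tilde p_j^{\,1-s}\tilde q_j^{\,s}\Big).$$
For $s\le1/2$, the AM–GM inequality gives $(1-2s)A+2s\sqrt{AB}\ge A^{1-s}B^s$, that is, $G_s(A,B)\ge s(\sqrt A-\sqrt B)^2$. By symmetry, both $C_\delta$ and $C_{1-\delta}$ are at least $\delta\tilde D^2$.

Suppose that $C_s>(1+\delta)\lambda$ for some $s\in\{\delta,1-\delta\}$. Then $D^2+\tilde D^2+\lambda=O(C_s)$. On $\{\tilde p_j>0\}$, write $r_j=\tilde q_j/\tilde p_j$ and $\omega_j=p'_j/\tilde p_j-1$. We have
$$-1\le\omega_j\le2\sigma,\qquad\int\tilde p_j\omega_j=0,\qquad\int\tilde p_j\omega_j^2\le6\int\Big(\sqrt{p'_j}-\sqrt{\tilde p_j}\Big)^2 .$$
We also have the pointwise bound
$$\omega_j(r_j^s-1)\le2|\omega_j|\,|\sqrt{r_j}-1|+2\sigma(\sqrt{r_j}-1)^2 .$$
Indeed, the left side is positive only when $\omega_j$ and $r_j-1$ have the same sign, and in both such cases the bound follows from $|r_j^s-1|\le|r_j-1|$.

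Since $\int p'_jr_j^s=\int\tilde p_jr_j^s+\int\tilde p_j\omega_j(r_j^s-1)$, the Cauchy–Schwarz inequality yields
$$\sum_j\Big(\int p'_jr_j^s-1\Big)\le-C_s+2\sqrt6\,H(p',\tilde p)\tilde D+2\sigma\tilde D^2=-(1-O(\sqrt\epsilon))\,C_s .$$
By Markov's inequality,
$$P'(\hat h=-1)\le(\tilde\pi_-/\tilde\pi_+)^s\prod_j\int p'_jr_j^s=o(\epsilon).$$
Exchanging the classes and using the exponent $1-s$ gives $Q'(\hat h=1)=o(\epsilon)$. By Step 1, $R(\hat h)=o(\epsilon\lambda)$, which settles this case.

From now on we may assume that
$$C_\delta,\ C_{1-\delta}\le(1+\delta)\lambda,\qquad\text{and hence}\qquad D^2=O(\lambda).\tag{7}$$

**Step 3: Counting conspicuous features.** Let $S_j=\{a_j>Tq'_j\}$ and $K_+=\sum_ja_j(S_j)$. Thus $K_+$ is the expected number of features of a flipped positive example that are highly atypical of the negative class. Define $K_-$ by exchanging the classes. We have
$$\tilde q_j\le2a_j/T\ \text{ on }S_j,\qquad p_j\le\tilde p_j/(1-\sigma)+wa_j\ \text{ everywhere}.\tag{8}$$

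By AM–GM, $A^{1-\delta}B^\delta\le\delta A+\delta^{-1/\delta}B$. Hence $G_\delta(A,B)\ge(1-2\delta)A-\delta^{-1/\delta}B$. Integrate this over $S_j$, and use $G_\delta\ge0$ elsewhere. Then (7) and (8) give
$$\sum_jp_j(S_j)\le(1+5\delta)\lambda+o(1)K_+ .\tag{9}$$
For fixed $u>0$, inequality (3) now yields
$$(u-o(1))\,\alpha K_+\le J_++(e^u-1)(1+5\delta)\alpha\lambda .$$
Adding the counterpart for $K_-$, we obtain
$$\alpha K_++\beta K_-\le\Big(\frac{\rho+(1+5\delta)(e^u-1)}{u}+o(1)\Big)\epsilon\lambda .\tag{10}$$

**Step 4: Comparing $R$ with $\tilde R$.** Apply Lemma 2 with $(m,n,t)=(q',a,\tau)$. Then $\tilde\xi$ has law $\tilde Q$. By (6) and (7), the law of $\xi$ is within $O(\epsilon\lambda^{3/4})$ of $Q'$, and hence within $o(\epsilon\lambda)$ of $Q$. Some coordinate is marked with probability at most $\tau K_+=O(\epsilon\lambda)$. So, for every event $E$,
$$\tilde Q(E)\le Q(E)+\tau K_++o(\epsilon\lambda).\tag{11}$$

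For the event $\{\hat h=1\}$, we claim a reverse bound with no leading term:
$$Q(\hat h=1)\le\tilde Q(\hat h=1)+o(\epsilon\lambda).\tag{12}$$
Let $\ell_j=\tilde p_j/\tilde q_j$, which is almost surely finite at both $\xi_j$ and $\tilde\xi_j$. On $S_j\setminus U_j$, (8) gives
$$\tilde p_j\ge(1-\sigma)(T^{-1/2}-w)\,a_j\ge a_j/(2\sqrt T),$$
so $\ell_j\ge\sqrt T/4$ there. On the other hand, $q'_j\le2\tilde q_j$, so Markov's inequality gives $q'_j(\ell_j\ge\sqrt T/4)\le8/\sqrt T$.

It follows that every marked coordinate satisfies $\ell_j(\tilde\xi_j)>\ell_j(\xi_j)$, except on an event of probability at most
$$\tau\sum_ja_j(U_j)+8\tau K_+/\sqrt T=o(\epsilon\lambda).$$
Outside this event, suppose that $\hat h(\xi)=1$. Then either $\tilde\xi=\xi$, or the fitted likelihood ratio is strictly larger at $\tilde\xi$. In both cases $\hat h(\tilde\xi)=1$. This proves (12).

Finally, $|\tilde\pi_\pm-\pi_\pm|\le\epsilon$, and $\hat h$ minimizes $\tilde R$. So (11), (12) and their counterparts give
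$$R(\hat h)\le\tilde R(\hat h)+o(\epsilon\lambda)\le\tilde R(h^*)+o(\epsilon\lambda)\le R^*+\alpha K_++\beta K_-+o(\epsilon\lambda).\tag{13}$$
Substitute (10) and let $\delta\to0$. For $\rho>0$, the choice $e^u=\kappa(\rho)$ makes $(\rho+e^u-1)/u$ equal to $\kappa(\rho)$. For $\rho=0$, let $u\to0$. ∎

### 4.1. Non-uniform Noise

All our lower bounds come from one family, which we call the *keyword problem*. The features are binary. In the negative class they are all zero, and in the positive class each equals one with probability $c/d$. Let $N=\sum_jx_j$. A single keyword identifies a positive example with certainty, but noise can make Naive Bayes demand more than one.

**Lemma 3.** *In the keyword problem, suppose that $\alpha>0$, $\beta$ and $\mu=E[N\mid y=1,\hat y=-1]>0$ do not depend on $d$. Put $c_+=(\pi_+c-\alpha\mu)/\tilde\pi_+$ and $c_-=\alpha\mu/\tilde\pi_-$. If*
$$(\pi_+c-\alpha\mu)\,e^{c_--c_+}<\alpha\mu,\tag{14}$$
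*then $\liminf_{d\to\infty}\Delta\ge\pi_+ce^{-c}$.*

*For fixed priors and fixed $\delta\in(0,1)$, condition (14) holds for small $\epsilon$ whenever $\alpha+\beta\le\epsilon$, $c,\mu=O(\lambda)$ and*
$$\pi_+ce^{-c}=(1-\delta)\alpha\mu.\tag{15}$$

**Proof.** The fitted marginals are Bernoulli with means $c_+/d$ and $c_-/d$. At a point with $N=1$, the ratio $\tilde\pi_+\tilde P/(\tilde\pi_-\tilde Q)$ therefore tends to the left side of (14) divided by its right side. So, for large $d$, all such points are classified as negative. They have $Q$-measure zero, and their $P$-measure tends to $ce^{-c}$. This proves the first claim. The second follows from $c_+-c_-=c+O(\epsilon\lambda)$. ∎

**Theorem 4.** *Fix positive priors and $\rho\in(0,1]$. Take the supremum over all dimensions, all conditionally independent features, and all noise with $\alpha+\beta\le\epsilon$ and $\eta(\mathbf x,y)\le\epsilon^{1-\rho}$. As $\epsilon\to0$,*
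$$\sup\Delta=(\kappa(\rho)+o(1))\,\epsilon\log(1/\epsilon).$$
*In particular, for arbitrary noise of average rate at most $\epsilon$, the supremum is $(e+o(1))\,\epsilon\log(1/\epsilon)$. The upper bound also holds for $\rho=0$.*

**Proof.**

*Upper bound.* Conditional independence implies $J\le I(\mathbf x;\hat y\mid y)$. Moreover,
$$I(\mathbf x;\hat y\mid y)\le E\,\mathrm{KL}\big(\mathrm{Ber}(\eta)\,\|\,\mathrm{Ber}(\epsilon)\big)\le E\Big[\eta\log\frac\eta\epsilon\Big]+\log\frac1{1-\epsilon}\le\rho\epsilon\lambda+2\epsilon .$$
Hence Theorem 1 applies.

*Lower bound.* Fix $\kappa'\in(1,\kappa(\rho))$, so that $\rho'=\kappa'\log\kappa'-\kappa'+1<\rho$. In the keyword problem, take $\alpha=\epsilon$, $\beta=0$ and $\mu=\lceil\kappa'\lambda\rceil$. Let $c>1$ solve (15), so that $c=\lambda+O(1)$. By Stirling's formula,
$$\lim_{d\to\infty}P(N=\mu)=e^{-c}c^\mu/\mu!=\epsilon^{\rho'+o(1)} .$$
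Flip only the examples with $N=\mu$, each with probability $\epsilon/(\pi_+P(N=\mu))$. For small $\epsilon$ and large $d$, this probability is at most $\epsilon^{1-\rho}$. Lemma 3 gives $\sup\Delta\ge(1-\delta)\kappa'\epsilon\lambda$. Now let $\delta\to0$ and $\kappa'\to\kappa(\rho)$. ∎

**Remark 1.** In this lower bound, the flip probability depends on $\mathbf x$ alone and tends to zero uniformly. The constant $e$ is therefore already needed for flip probabilities $\eta_{\mathbf x}<1/2$ of the kind considered in [3].

### 4.2. Class-conditional Noise

Here $J=0$, so Theorem 1 gives $\Delta\le(1+o(1))(\alpha+\beta)\lambda$ when $\alpha+\beta=\epsilon$. We now show that the two directions of flipping cannot both do their worst on the same problem.

**Theorem 5.** *Fix positive priors. For class-conditional noise with $\alpha+\beta=\epsilon\to0$, the supremum over all dimensions and all conditionally independent features is*
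$$\sup\Delta=(1+o(1))\max(\alpha,\beta)\log(1/\epsilon).$$
*For uniform noise of rate $\epsilon$, this equals $(\max(\pi_+,\pi_-)+o(1))\,\epsilon\log(1/\epsilon)$.*

**Proof.**

*Lower bound.* By symmetry, assume $\alpha\ge\beta$. In the keyword problem we now have $\mu=c$. Condition (15) becomes $e^{-c}=(1-\delta)\alpha/\pi_+$, so $c=\lambda+O(1)$. Lemma 3 gives $\sup\Delta\ge(1-\delta)\alpha c$.

*Upper bound.* We follow the proof of Theorem 1, with $a=p'=p$ and $b=q'=q$, and may assume (7). By (9), $K_\pm\le(1+5\delta+o(1))\lambda$. If $\min(K_+,K_-)\le\delta\lambda$, then (13) gives
$$\Delta\le(1+O(\delta)+o(1))\max(\alpha,\beta)\lambda,$$
with an absolute constant in $O(\delta)$. It remains to treat the case $K_+,K_->\delta\lambda$, where we show that $\Delta=o(\epsilon\lambda)$.

Let $h_0$ be Naive Bayes trained on the same problem with uniform noise of rate $\epsilon^2$. By Theorem 1, $R(h_0)\le R^*+O(\epsilon^2\lambda)$. This classifier is the sign of $F=F_0+\sum_j\log r_j(x_j)$, where $F_0=O(1)$ and
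$$r_j=\frac{(1-\epsilon^2)p_j+\epsilon^2q_j}{(1-\epsilon^2)q_j+\epsilon^2p_j},\qquad|\log r_j|\le2\lambda .$$
Considering the two signs of $p_j-q_j$ shows that $q_j(r_j-1)\le(1-2\epsilon^2)(p_j-q_j)$. Hence $\int q_jr_j\le1$.

Let $V_j=\{q_j>Tp_j\}$. Then $\sum_jq_j(V_j)=K_-$, and $r_j\le2/T$ on $V_j$. Under $Q$, each of the following holds with probability $1-o(1)$.

- At least $\delta\lambda/2$ coordinates satisfy $x_j\in V_j$. This follows from Chebyshev's inequality.
- The product of $r_j(x_j)$ over the remaining coordinates is at most $e^{3\lambda}$. This holds because its mean is at most $\prod_j(1+q_j(V_j))\le e^{2\lambda}$.

Since $T\to\infty$, we conclude that $Q(F\ge-4\lambda)=o(1)$. By (11), also $\tilde Q(F\ge-4\lambda)=o(1)$.

Now return to the coupling of Step 4. Given that coordinate $j$ is marked, the other coordinates of $\tilde\xi$ keep their law under $\tilde Q$. If $h_0(\tilde\xi)=1$, then $F\ge-4\lambda$ after coordinate $j$ is redrawn from $\tilde q_j$. So the conditional probability of $h_0(\tilde\xi)=1$ is $o(1)$, uniformly in $j$. Therefore
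$$\tilde Q(h_0=1)\le Q(h_0=1)+o(\tau K_+)+o(\epsilon\lambda).$$
Together with its counterpart, this gives $\tilde R(h_0)\le R^*+o(\epsilon\lambda)$. Using $h_0$ in place of $h^*$ in (13) yields $\Delta=o(\epsilon\lambda)$. Letting $\delta\to0$ completes the proof. ∎

### 4.3. Uniform Noise at Every Rate

The preceding theorems are asymptotic. For balanced classes, a different argument gives explicit bounds at all noise rates. For $0<\eta<1/2$, put
$$\theta=1-2\eta,\qquad c_\eta=\frac1{1-2\eta}\log\frac{1-\eta}\eta>2 .$$

**Lemma 6.** *Let $f(t)=\prod_j(1+tm_j)$, where $m_j\in[-1,1]$, and suppose that $f(\theta)\le f(-\theta)$. Then, for $|z|\le\theta$,*
$$f(1)-f(-1)\le C(z)\,\big(f(z)-f(-1)\big),\qquad C(z)=\frac{2e^{-c_\eta(1-z)/2}}{1+z}.$$

The proof is given in Appendix A.

**Theorem 7.** *For balanced classes, conditionally independent features and uniform noise of rate $\eta\in(0,1/2)$,*
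$$\Delta\le(1-2R^*)\min\big\{e^{-c_\eta/2},\ c_\eta e^{1-c_\eta}\big\}.$$
*The supremum of $\Delta$ over such problems is at least $\tfrac12c_\eta e^{-c_\eta}$. It is thus determined within a factor $2e$, and it never exceeds $1/e$.*

**Proof.** Let $M=\prod_j(p_j+q_j)/2$. Where $M>0$, define $f$ as in Lemma 6 with $m_j=(p_j-q_j)/(p_j+q_j)$. For every $t\in[-1,1]$, the function $Mf(t)$ is a probability density. At $t=1,-1,\theta,-\theta$ it equals $P,Q,\tilde P,\tilde Q$, respectively.

Since $f$ is log-concave in $t$, the function $W_t=Mf(t)-\min(P,Q)$ is nonnegative. Its integral is $1-2R^*$.

Let $E_+=\{\hat h=-1,\ P>Q\}$ and $E_-=\{\hat h=1,\ Q>P\}$. Lemma 6 applies on $E_+$, and it applies on $E_-$ with $-m_j$ in place of $m_j$. Hence
$$2\Delta=\int_{E_+\cup E_-}|P-Q|\le C(z)\Big(\int_{E_+}W_z+\int_{E_-}W_{-z}\Big).$$
For $z=0$, the bracket is at most $1-2R^*$, because the two sets are disjoint. This gives the first bound.

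For the second bound, take $z=2/c_\eta-1$. This is the stationary point of $(1+t)e^{-c_\eta t/2}$, which has equal values at $\pm\theta$, so $|z|\le\theta$. Here $C(z)=c_\eta e^{1-c_\eta}$, and the bracket is at most $2(1-2R^*)$.

For the lower bound, condition (14) in the keyword problem reads $(1-\eta)e^{-\theta c}<\eta$, that is, $c>c_\eta$. Apply Lemma 3 and let $c\downarrow c_\eta$. ∎

### 4.4. Finite Samples

We now let an adversary choose the flipped labels after seeing the whole training set.

**Theorem 8.** *Fix positive priors, and let each conditionally independent feature take at most $L$ values. Draw $n$ independent noise-free examples, where $n\epsilon^2\ge dL\log(n+1)$. With probability at least $1-4e^{-n\epsilon^2}$, the following holds for every way of flipping at most $\epsilon n$ labels. Naive Bayes computed from the resulting relative frequencies satisfies*
$$R(\hat h)-R^*\le(e+o(1))\,\epsilon\log(1/\epsilon),$$
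*where the $o(1)$ term depends only on $\epsilon$ and the priors.*

**Proof.** Condition on the true labels, and fix the set of flipped indices. The values of $(y,\hat y)$ split the sample into four groups $g$, of sizes $n_g$. Let $t_{gj}$ be the empirical marginal of feature $j$ in group $g$, and let $p_{gj}\in\{p_j,q_j\}$ be its true marginal. Put
$$W=\sum_g\frac{n_g}n\sum_j\mathrm{KL}(t_{gj}\|p_{gj}).$$
By independence and the method of types [16], each array $(t_{gj})$ has probability at most $e^{-nW}$. There are at most $(n+1)^{4dL}\le e^{4n\epsilon^2}$ arrays. Hence $\Pr(W>v)\le e^{4n\epsilon^2-nv}$ for every $v$.

There are at most $e^{n\epsilon(\lambda+1)}$ possible sets of flipped indices. By a union bound and Hoeffding's inequality, the following hold together with the stated probability:

- $W\le\epsilon(\lambda+1)+5\epsilon^2$ for every such set;
- $W\le5\epsilon^2$ for the empty set;
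- the empirical priors are within $\epsilon$ of the true priors.

For the empirical law of $(\mathbf x,y,\hat y)$ we have $J\le W$. Indeed, within each class, the weighted sum of relative entropies to a common reference is smallest when the reference is the pooled marginal. So Theorem 1 applies with $\rho=1$. It bounds the excess error of $\hat h$ in the product model formed from the noise-free empirical marginals.

By (1) and the last two properties above, that model is within total variation $O(\epsilon)$ of the true one. Passing to the true model therefore changes the excess error by $O(\epsilon)$. ∎

## 5. Examples

The following examples are exact calculations. The first shows that some loss of accuracy occurs even in very small problems. The others show why our assumptions are needed.

1. **Separability does not give exact tolerance.** Take balanced classes and $x_1=y$. Let $x_2,x_3$ independently equal $y$ with probability $0.8$ and $-y$ otherwise. Under uniform noise of rate $0.2$, the fitted likelihood ratio is $4$ for $x_1$ and $17/8$ for each of the others. Since $(17/8)^2>4$, the two weak features outvote the perfect one. The error rises from $0$ to $4\%$.

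2. **Dependent features.** Keep $x_1=y$, and let all other features be copies of one bit that differs from $y$ with probability $\nu\in(0,1/2)$. Without noise, Naive Bayes makes no errors. Under uniform noise of any rate in $(0,1/2)$, the copies dominate for large $d$, and the error becomes $\nu$.

3. **A class as rare as the noise.** Let $\pi_-=\epsilon/2$ and $x_j=y$ for all $j$. Flip all negative examples and a mass $\epsilon/2$ of positive examples. Then $\tilde q_j(1)=1>\tilde p_j(1)$, so every positive example is misclassified for large $d$. The lower bound on the priors therefore cannot simply be dropped.

4. **Inserted examples.** In the balanced keyword problem, add a mass $\epsilon$ of all-ones vectors labeled $-1$. As $d\to\infty$, we have $\tilde Q(\mathbf 0)\to0$ while $\tilde P(\mathbf 0)\to e^{-c}$. The whole negative class is misclassified, although $R^*\to e^{-c}/2$. Attacks by insertion are known for spam filters [18]. By Theorem 4, flipping a small fraction of the labels cannot have this effect.

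## 6. Conclusions and Future Work

We have determined the worst-case degree of noise tolerance of Naive Bayes when its independence assumption holds. The method is not exactly tolerant, even for separable classes under uniform noise. Its worst-case loss is nevertheless of order $\epsilon\log(1/\epsilon)$, uniformly over dimensions and feature distributions. For balanced classes, the leading constant is $1/2$ under uniform noise and $e$ under arbitrary noise. Thus an adversary who controls only the labels gains just a constant factor over random flipping.

Theorem 7 leaves a constant-factor gap at fixed noise rates. Its lower bound $\tfrac12c_\eta e^{-c_\eta}$ is asymptotically exact by Theorem 5, and we conjecture that it is exact for every $\eta$. This would imply that uniform noise never costs more than $e^{-2}\approx13.5\%$ in accuracy on a balanced problem. It would also be useful to extend the analysis to more than two classes.

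## Appendix A. Proof of Lemma 6

Fix $z$ and write $C=C(z)$. Define
$$\psi(m)=\theta^{-1}\operatorname{artanh}(\theta m),\qquad\varphi_m(t)=(1+tm)e^{-t\psi(m)} .$$
The function $\varphi_m$ is log-concave and has equal values at $\pm\theta$. Hence
$$X(m)=\frac{\varphi_m(1)}{\varphi_m(z)},\qquad Y(m)=\frac{\varphi_m(-1)}{\varphi_m(z)}$$
both lie in $[0,1]$. We have $X(0)=Y(0)=1$ and $Y(1)=0$. Since $\psi(1)=c_\eta/2$, we also have $X(1)=C$, so $C\le1$. We first prove that
$$X(m)\le C+(1-C)\,Y(m).\tag{16}$$

For $m\le0$, we have $\psi(m)\ge\operatorname{artanh}m$. This gives $X\le Y$, and (16) follows.

For $m>0$, put
$$A=\frac{\theta^2+z}{1+z},\qquad B=\frac{\theta^2-z}{1-z}<1,\qquad\Gamma=\frac{(1-z^2)\,m\,e^{z\psi}}{(1-\theta^2m^2)(1+zm)^2}>0 .$$
Differentiation gives
$$X'=-\Gamma e^{-\psi}(1+Am),\qquad Y'=-\Gamma e^{\psi}(1-Bm)<0 .$$
The derivative of $X'/Y'$ has the sign of
$$(A+B)(1-\theta^2m^2)-2(1+Am)(1-Bm)=-\frac{2(1-\theta^2)(1+zm)^2}{1-z^2}<0 .$$
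Now $(1-X(m))/(1-Y(m))$ is the average of $X'/Y'$ over $[0,m]$ with the positive weight $-Y'$. It is therefore decreasing in $m$, and so is at least its value $1-C$ at $m=1$. This proves (16).

Inequality (16) is preserved under products, because
$$\big(C+(1-C)Y_1\big)\big(C+(1-C)Y_2\big)=C+(1-C)Y_1Y_2-C(1-C)(1-Y_1)(1-Y_2).$$
Finally, $f(t)=e^{t\Psi}\prod_j\varphi_{m_j}(t)$, where $\Psi=\sum_j\psi(m_j)$. The hypothesis $f(\theta)\le f(-\theta)$ means that $\Psi\le0$. Therefore
$$\frac{f(1)}{f(z)}\le\prod_jX(m_j)\le C+(1-C)\prod_jY(m_j)\le C+(1-C)\frac{f(-1)}{f(z)},$$
which is the required inequality. ∎
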